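# Certification of almost every many-body state with 27 measurement settings

Claude

*Autonomous unpublished manuscript*

**A fidelity certificate is a lower bound on the overlap between a laboratory state and a target, obtained from measurements without assumptions on the laboratory state. Lanyon et al. [1] certified states of a trapped-ion simulator using 27 Pauli settings that repeat every three spins. Their certificate is built from three-spin reductions [2] and vanishes once correlations have spread. Tests for highly entangled states have since been found [3–7], but they use adaptive or entangling measurements, or a number of settings that grows with system size. Here we show that the original 27 settings certify almost every pure state, to any fixed accuracy, from a number of shots independent of the number of spins. We also find how many periodic settings are needed for a nonzero certificate from boundedly many shots: five suffice and four do not. The certificates remain valid for states produced by random nearest-neighbour circuits of polynomial depth.**

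To estimate all reductions on $k$ neighbouring spins at once, Lanyon et al. choose $k$ Pauli axes and repeat them along a chain of $N$ spins. There are $3^k$ such settings, and the experiment used $k=3$. For eight spins, the certified fidelity fell to zero within 6 ms of a quench. The remedy proposed in Ref. [1] is to increase $k$ with the correlation length, at exponential cost.

Each shot, however, returns a string of $N$ outcomes, of which the certificate reads three at a time. What could the same settings certify if the whole string were used? A typical (Haar-random) state is a demanding test, because its three-spin reductions are exponentially close to maximally mixed.

Our first answer is an explicit rule. Pick one of the 27 settings at random and measure. Let $p$ be the probability that the target $|\psi\rangle$ assigns to the observed string, and record the score

$$s=13-\tfrac{27}{2}\,\Gamma(9/8)\,(2^Np)^{-1/8}.$$

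For almost every target, the mean score is a lower bound on $F=\langle\psi|\rho|\psi\rangle$, simultaneously for **all** laboratory states $\rho$. The score must be clipped at extreme values and lowered slightly, at arbitrarily small cost. The exceptional targets form a doubly exponentially small fraction (Theorem 4 of the Supplementary Material). Other sets of settings have similar rules. For a perfectly prepared target and large $N$, they certify the following fidelities.

| Settings | Number | Certified fidelity |
|---|---|---|
| $XX,XY,YY,YZ,ZZ$, repeated | 5 | $0.109$ |
| all of period 2 | 9 | $0.595$ |
| all of period 3 | 27 | $0.878$ |
| all of period $k$ | $3^k$ | $1-O(3^{-k})$ |

The value 0.878 is not the limit of the 27 settings. Corrected scores, bounded by 145 in absolute value, give a certificate $F_c$ with

$$1-F\;\le\;1-F_c\;\le\;145\,(1-F)+\epsilon$$

for any fixed $\epsilon>0$ (Theorem 7). Thus $O(\mathcal I^{-2})$ shots distinguish infidelity at most $\mathcal I/300$ from infidelity at least $\mathcal I$.

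Four periodic settings, in contrast, certify nothing from a bounded number of shots. Almost every target then has an impostor, a mixed state that is almost orthogonal to it and has almost the same four outcome distributions (Theorem 9). The upper and lower bounds meet at the same critical number of settings, $1/(1-\pi/4)\approx4.66$.

Huang, Preskill and Soleimanifar first certified typical states with single-spin measurements [3]. Adaptive measurements certify all states, whereas non-adaptive ones cannot do so efficiently [4], so some exceptional targets are unavoidable here. Tolerance independent of $N$ was reached with a joint measurement on $O(\log N)$ spins [5], and then with single-spin measurements in $4N+2$ settings [6] or in uniformly random Pauli settings [7]. Theorem 7 gives such tolerance with 27 fixed settings.

A bounded number of bases was known to suffice for special targets such as cluster states [8], and for determining pure states when entangled bases are allowed [9,10]. There is also numerical evidence for random product bases [11]. Our score is a relative of the cross-entropy benchmark [12], which needs a noise model to be read as a fidelity. As $k$ grows, the score tends to $\frac32\chi-\frac12$, where $\chi=\ln(2^Np)+0.577\ldots$ is the cross-entropy score.

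The reason behind these results is an exclusion principle. To score well in one setting, a state's amplitude for an outcome must depend on the target's amplitude for that outcome. Regard the target's amplitudes as bosonic modes. Such a dependence is then a boson that records the outcome, and two bosons cannot record the outcomes of incompatible measurements. One boson can serve several settings, but it serves most of them only when the state is the target itself.

The results are asymptotic and give no numerical guarantee for 14 spins. They concern a given target, whose outcome probabilities may be hard to compute. The explicit score needs one probability per shot, and the corrected score needs the whole state vector. Random circuits are covered (Corollary 10), but the excitation-conserving quench of Ref. [1] is not.

In conclusion, spreading correlations defeat the local reductions, but for typical states they do not defeat the settings used to measure them. Whether fewer than 27 settings can bring the certificate arbitrarily close to one remains open.

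# Supplementary Material

## I. CERTIFICATES AND GAUSSIAN FIELDS

### A. Definitions

Fix a period $k$ and a set $\mathcal B\subseteq\{X,Y,Z\}^k$ of $K\ge2$ settings. Let $d=2^N$, and let $|bx\rangle$ be the product eigenvector for setting $b$ and outcome string $x$. Distinct settings differ on at least $\lfloor N/k\rfloor$ spins, so

$$|\langle bx|b'y\rangle|\le\mu:=2^{-\lfloor N/k\rfloor/2}\qquad(b\ne b').\tag{1}$$

Note that $\mu^2\ge1/d$. Limits are taken as $N\to\infty$. Constants $c,C>0$ may depend on fixed parameters but not on $N$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\psi=|\psi\rangle\langle\psi|$.

A *certificate* with real scores $s_{bx}$ is an operator

$$S=\frac1K\sum_{b,x}s_{bx}|bx\rangle\langle bx|\quad\text{satisfying}\quad S\le\psi .$$

Its value $F_c(\rho)=\operatorname{tr}(S\rho)$ is the mean score, and it is at most $F(\rho)=\operatorname{tr}(\psi\rho)$. For bounded scores, $O(\epsilon^{-2}\log(1/\delta))$ independent shots estimate it to accuracy $\epsilon$ with confidence $1-\delta$, by Hoeffding's inequality.

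The *redundancy* $\Lambda$ is the largest size of a subset of $\mathcal B$ whose members either

1. share the same axis at some one position, or
2. use between them at most two axes at every position.

The full set of period $k$ has $\Lambda=\max(3^{k-1},2^k)$. The five settings in the table have $\Lambda=3$, since no three share an axis at one position and no four form a $2\times2$ grid. We put $\gamma=K/\Lambda-1$.

### B. Background: Gaussian fields

Let $g\in\mathbb C^d$ be a standard complex Gaussian vector, so that $|\psi\rangle=g/|g|$ is Haar distributed. For each $b$, the coordinates $g_{bx}=\langle bx|g\rangle$ are independent, and $|g_{bx}|^2$ has density $e^{-t}$.

A *field* is a square-integrable function $\phi(g)$ with values in $\mathbb C^d$, with inner product $\mathbb E\langle\phi|\phi'\rangle$. We use the standard Hermite decomposition [13]. Let $\mathcal K$ be the span of the coordinates of $g$ and their conjugates. Fields of Hermite degree $m$ are identified with the vectors of $\mathbb C^d\otimes\mathcal K^{\otimes m}$ that are symmetric in the last $m$ factors. The degree operator $\mathcal N$ satisfies

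$$\langle\phi,\mathcal N\phi\rangle=\tfrac12\sum_v\mathbb E|\partial_v\phi|^2,\tag{2}$$

where $v$ runs over a real orthonormal basis of $\mathbb C^d$.

Let $Q_{bx}$ project $\mathcal K$ onto the span of $g_{bx}$ and $\bar g_{bx}$. On $\mathbb C^d\otimes\mathcal K$, define

$$E_b=\sum_x|bx\rangle\langle bx|\otimes Q_{bx},$$

and let $\Omega$ project onto the field $g/\sqrt d$. We write $E_{b,i}$ and $\Omega_i$ for these projectors acting on $\mathbb C^d$ and the $i$th copy of $\mathcal K$.

The operator $\sum_iE_{b,i}$ counts the degree of the component $\langle bx|\phi\rangle$ in its own variable $g_{bx}$. Let $\Pi_{b,0}$, $\Pi_{b,1}$ and $\Pi_{b,2}$ project onto the subspaces where this count is zero, one and at least two.

## II. AN EXPLICIT CERTIFICATE

In this section we bound a random matrix by letting it act on fields. This approach to matrix concentration is developed by Bandeira et al. [14], and Lemma 1 follows the Cauchy–Schwarz method for free sums [15]. The new difficulty is that all $K$ summands are functions of the same vector $g$. Lemmas 2 and 3 deal with this dependence.

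### A. One setting

Call $w:[0,\infty)\to(0,\infty)$ *admissible* if it is Lipschitz, constant for large arguments, and satisfies

$$\int_0^\infty\frac{e^{-t}}{w(t)}\,dt\le1,\qquad\int_0^\infty\frac{te^{-t}}{w(t)}\,dt\le\frac{\Lambda}{\Lambda-1}.\tag{3}$$

Define $\bar w=\int_0^\infty t\,w(t)e^{-t}dt$ and

$$W_b=\sum_xw\big(d|\langle bx|\psi\rangle|^2\big)|bx\rangle\langle bx|,\qquad\hat W_b=\sum_xw\big(|g_{bx}|^2\big)|bx\rangle\langle bx|.$$

**Lemma 1.** *For admissible $w$, the operator $\hat W_b$ on fields satisfies $\hat W_b\ge1-\Pi_{b,2}-\Pi_{b,1}/\Lambda$.*

*Proof.* Consider the component $f=\langle bx|\phi\rangle$ as a function of $z=g_{bx}$, with the other coordinates in basis $b$ fixed. Multiplication by $w(|z|^2)$ preserves the angular Fourier sectors, and $1,z,\bar z$ lie in three different sectors. If $f_e$ is the part of $f$ in the sector of $e\in\{1,z,\bar z\}$, then

$$|\mathbb E\,\bar ef|^2\le\mathbb E\big[|e|^2/w\big]\;\mathbb E\big[w|f_e|^2\big].$$

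By (3),

$$\mathbb E\,w|f|^2\ge|\mathbb Ef|^2+(1-1/\Lambda)\big(|\mathbb E\bar zf|^2+|\mathbb Ezf|^2\big).$$

Average over the other coordinates and sum over $x$. ∎

### B. Different settings exclude each other

**Lemma 2.** *(a) If $b\ne b'$ and $i\ne j$, then $\|E_{b,i}E_{b',j}\|\le\mu$.*

*(b) If $b\ne b'$, then $\|\Pi_{b,2}(1-\Pi_{b',0})\|\le m\mu$ on $\mathbb C^d\otimes\mathcal K^{\otimes m}$.*

*(c) We have $\Omega\le E_b$ for every $b$, and $\sum_bE_b\le\Lambda+(K-\Lambda)\Omega$.*

*Proof.* (a) The product equals

$$\sum_{x,y}\langle bx|b'y\rangle\,|bx\rangle\langle b'y|\otimes Q_{bx}\otimes Q_{b'y}.$$

The projectors $Q_{bx}\otimes Q_{b'y}$ are mutually orthogonal, so (1) gives the claim.

(b) If projectors satisfy $P\le\sum_lP_l$, then $\|PA\|^2\le\sum_l\|P_lA\|^2$ for every $A$. Applying this to $\Pi_{b,2}\le\sum_{i\ne j}E_{b,i}$ gives $\|\Pi_{b,2}E_{b',j}\|^2\le m\mu^2$. Apply it again to $1-\Pi_{b',0}\le\sum_jE_{b',j}$.

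(c) A field of degree one is an orthogonal sum $Ag+B\bar g$. On the first part, $E_b$ keeps the diagonal of $A$ in basis $b$. The Pauli strings form a common eigenbasis of these maps. The identity string spans the range of $\Omega$ and is kept by every setting. Any other string is kept only by settings that share an axis at some position, hence by at most $\Lambda$.

On the second part, identify $B$ with a vector in $\mathbb C^d\otimes\mathbb C^d$. Then $E_b$ projects onto the span of the vectors $|bx\rangle|bx\rangle$. It is the product over spins of $(1+\sigma\otimes\sigma)/2$, where $\sigma$ is the measured Pauli operator. Products of Bell states form a common eigenbasis. Since $(X\otimes X)(Y\otimes Y)(Z\otimes Z)=-1$, each Bell state is kept by at most two axes. Each product is therefore kept by at most $\Lambda$ settings. ∎

**Lemma 3.** *Let $G=|g\rangle\langle g|/d$. As quadratic forms on fields,*

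$$\sum_b\big(\Pi_{b,2}+\Pi_{b,1}/\Lambda\big)\le1+\gamma(1+\mu)G+C\mu^{1/3}(\mathcal N+1).$$

*Proof.* Work first on $\mathbb C^d\otimes\mathcal K^{\otimes m}$. The projectors $R_{b,i}=E_{b,i}\prod_{j\ne i}(1-E_{b,j})$ sum over $i$ to $\Pi_{b,1}$. Consider the $K+m$ Hermitian operators

$$V_b=\Pi_{b,2},\qquad V_i=\Lambda^{-1}\sum_bR_{b,i}-\gamma\Omega_i .$$

All are at most $1$, by Lemma 2(c).

Any two distinct ones satisfy $\|V_uV_{u'}\|\le Cm\mu$. To see this, expand the product and recall that $\Omega_i\le E_{b,i}$ for every $b$. For $b\ne b'$ and $i\ne j$:

- $\Pi_{b,2}R_{b,i}$ and $R_{b,i}R_{b,j}$ vanish.
- $R_{b,i}R_{b',j}$, $R_{b,i}\Omega_j$ and $\Omega_i\Omega_j$ are bounded by Lemma 2(a).
- $\Pi_{b,2}\Pi_{b',2}$, $\Pi_{b,2}R_{b',i}$ and $\Pi_{b,2}\Omega_i$ are bounded by Lemma 2(b).

The positive parts $V_u^+$ obey the same product bound and have norm at most one. The Cotlar–Stein lemma gives

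$$\sum_uV_u\le\Big\|\sum_uV_u^+\Big\|\le\max_u\sum_{u'}\|V_u^+V_{u'}^+\|^{1/2}\le1+Cm^{3/2}\mu^{1/2}.$$

We also have $\sum_uV_u\le K$. Since $\min(1,y)\le y^{2/3}$, it follows that

$$\sum_b\big(\Pi_{b,2}+\Pi_{b,1}/\Lambda\big)\le1+\gamma\sum_i\Omega_i+C\mu^{1/3}\mathcal N.\tag{4}$$

Every operator in (4) preserves the degree, so (4) holds on all fields.

It remains to compare $\sum_i\Omega_i$ with $G$. In a fixed basis, let $a_x$ and $\tilde a_x$ annihilate the modes $g_x$ and $\bar g_x$. Then

$$\Big\langle\phi,\sum_i\Omega_i\,\phi\Big\rangle=\frac1d\,\mathbb E\Big|\sum_xa_x\phi_x\Big|^2 .$$

Multiplication by $\bar g_x$ is $a_x+\tilde a_x^\dagger$, so $\sum_xa_x\phi_x=\langle g|\phi\rangle-\sum_x\tilde a_x^\dagger\phi_x$. The last sum has mean square at most $\langle\phi,(\mathcal N+1)\phi\rangle$, because the adjoint map $f\mapsto(\tilde a_xf)_x$ has squared norm at most $m+1$ on degree $m+1$. Hence

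$$\sum_i\Omega_i\le(1+\mu)G+(1+\mu^{-1})(\mathcal N+1)/d .$$

Insert this in (4) and use $1/d\le\mu^2$. ∎

### C. From fields to individual targets

**Theorem 4.** *Suppose $\Lambda<K$. Let $w$ be admissible and let $\epsilon>0$. For large $N$, all but a fraction $\exp(-2^{cN})$ of targets satisfy*

$$\sum_bW_b+\gamma\psi\ge K-1-\epsilon\tag{5}$$

*and $|\langle\psi|W_b|\psi\rangle-\bar w|\le\epsilon$ for every $b$. For these targets, the scores*

$$s_{bx}=\gamma^{-1}\big[K-1-\epsilon-Kw\big(d|\langle bx|\psi\rangle|^2\big)\big]$$

*define a certificate.*

*Proof.* Put $H(g)=\sum_b\hat W_b+\gamma(1+\mu)G$, a positive matrix. Lemmas 1 and 3 give, on fields,

$$H\ge K-1-C\mu^{1/3}(\mathcal N+1).$$

Apply this to the columns of $M=e^{-\beta H/2}$, for $0\le\beta\le\mu^{-1/9}$. With $Z(\beta)=\mathbb E\operatorname{tr}e^{-\beta H}$, equation (2) yields

$$-Z'\ge(K-1)Z-C\mu^{1/3}\Big(Z+\sum_v\mathbb E|\partial_vM|^2\Big).\tag{6}$$

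In an eigenbasis of $H$, the entries of $\partial_vM$ are those of $\partial_vH$ times divided differences of $e^{-\beta\lambda/2}$. The squared divided differences are at most $\frac{\beta^2}4(e^{-\beta\lambda_i}+e^{-\beta\lambda_j})$. Thus

$$|\partial_vM|^2\le\tfrac{\beta^2}2\operatorname{tr}\big[e^{-\beta H}(\partial_vH)^2\big].$$

The matrix $\sum_v(\partial_v\hat W_b)^2$ is diagonal in basis $b$ with bounded entries, since $z\mapsto w(|z|^2)$ is Lipschitz. Direct calculation gives

$$\sum_v(\partial_vG)^2=2\big(|g|^2+d\,|g\rangle\langle g|\big)/d^2\le4|g|^2/d .$$

Consequently $\sum_v(\partial_vH)^2\le C(1+|g|^2/d)$.

The event $|g|^2>2d$ contributes at most $Ce^{-cd}$ to $\mathbb E[(1+|g|^2/d)\operatorname{tr}e^{-\beta H}]$. This is negligible compared with $Z$. Indeed, $H$ has bounded expectation in unit vectors orthogonal to $g$, so $Z\ge e^{-C\beta}$, and $\beta\le d^{1/18}$. Therefore $\sum_v\mathbb E|\partial_vM|^2\le C\beta^2Z$, and (6) becomes

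$$-Z'\ge(K-1-C\mu^{1/9})Z .$$

Integrate from $Z(0)=d$ to $\beta=\mu^{-1/9}$. Markov's inequality gives

$$\Pr\big[\lambda_{\min}(H)\le K-1-\epsilon/2\big]\le d\exp\big(C-\epsilon\mu^{-1/9}/2\big).$$

Outside an event of probability $Ce^{-cd}$, the ratio $|g|^2/d$ is as close to one as we wish. Then $G$ is close to $\psi$, and $\hat W_b$ is close to $W_b$ because $w$ is Lipschitz and eventually constant. This proves (5), which is equivalent to $S\le\psi$. The statement about $\bar w$ follows from Bernstein's inequality for the independent variables $|g_{bx}|^2w(|g_{bx}|^2)$. ∎

### D. Values of the certificate

Set $a=1/(\Lambda-1)$. The function $w_a(t)=\Gamma(1+a)t^{-a}$ satisfies both conditions (3) with equality. Clipping it to $[1/L,L]$ raises its reciprocal by at most $1/L$, so the clipped function times $1+1/L$ is admissible. As $L\to\infty$ and $\epsilon\to0$, the value $F_c(\psi)$ approaches

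$$\frac{K-1-K\,\Gamma(1+a)\Gamma(2-a)}{K/\Lambda-1},\qquad\text{where}\quad\Gamma(1+a)\Gamma(2-a)=(1-a)\frac{\pi a}{\sin\pi a}.$$

The cases $(K,\Lambda)=(5,3),(9,4),(27,9),(3^k,3^{k-1})$ give the table. The five-setting value is $6-15\pi/8$.

## III. THE 27 SETTINGS CERTIFY TO ANY FIXED ACCURACY

Here $K=27$ and $\Lambda=9$. We correct the scores until $|\psi\rangle$ is almost an eigenvector of the certificate. The iteration is modelled on Gross's golfing scheme [16], but it reuses the same settings in every round. We control it with tree expansions of the kind used for message-passing algorithms [17,18]. Write $\|u\|_*^2=\mathbb E|u|^2/d$.

### A. Tree fields

For $\xi\in\mathcal K^{\otimes m}$, let ${:}\xi{:}$ denote its Wick polynomial. Its mean square is at most $m!\,|\xi|^2$. Wick's theorem [13] expands a product ${:}\xi_1{:}\cdots{:}\xi_n{:}$ as a sum of Wick polynomials, one for each way of contracting some pairs of tensor factors that belong to different $\xi_i$.

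A *tree* is an antilinear isometry $T:\mathbb C^d\to\mathcal K^{\otimes m}$ built recursively. The trivial tree, a leaf, is $T(e)=\langle e|g\rangle$. Suppose $r\ge1$ and each of $T_1,\dots,T_{2r+1}$ is trivial or has root different from $b$. Then

$$T(e)=\sum_x\langle e|bx\rangle\bigotimes_{i\le r+1}T_i(bx)\otimes\bigotimes_{i>r+1}\overline{T_i(bx)}\tag{7}$$

is a tree with root $b$. Its field $u_T$ is defined by $\langle e|u_T\rangle={:}T(e){:}$. Let $\mathcal T_b$ consist of the finite linear combinations of fields with root $b$, with trees and coefficients independent of $N$.

Equation (7) does not depend on the phases of the basis vectors. Pauli strings $P$ permute each basis transitively up to phases, so $u_T(Pg)=Pu_T(g)$. Every linear combination $u$ of tree fields therefore satisfies

$$\mathbb E|\langle bx|u\rangle|^2=\|u\|_*^2\quad\text{for all }b,x.\tag{8}$$

**Lemma 5.** *Let $T$ have root $b'\ne b$. Across any division of its leaves into two nonempty classes, the Schmidt coefficients of $T(bx)$ are at most $\mu$.*

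*Proof.* Unfolding (7) gives one summation index at each internal vertex. Choose a lowest vertex $v$ with leaves of both classes below it. Each subtree hanging from $v$ lies in one class, and both classes occur.

Let $\xi_y$ be the part of $T(bx)$ with index $y$ at $v$. Viewed as matrices across the division, the $\xi_y$ have mutually orthogonal row spaces and mutually orthogonal column spaces. Hence the largest Schmidt coefficient is at most $\max_y|\xi_y|$.

Every vertex on the path from the root to $v$ has a subtree off that path. Terms with different indices along the path are therefore orthogonal. So $|\xi_y|^2$ is the probability that a Markov chain started at $x$ ends at $y$, where the transition probabilities are squared overlaps between distinct bases. By (1), this probability is at most $\mu^2$. ∎

Let $(z,h)$ be two independent standard complex Gaussians. Call $f(z,h)$ *purely nonlinear* if it is almost everywhere continuous, grows at most polynomially, obeys $f(e^{i\theta}z,e^{i\theta}h)=e^{i\theta}f(z,h)$, and is orthogonal to $z$ and $h$.

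**Lemma 6.** *Suppose $u_b\in\mathcal T_b$ and $\|u_b\|_*\to\lambda>0$ for every $b$. Put*

$$h_b=\frac1{\lambda\sqrt{26}}\sum_{b'\ne b}u_{b'},\qquad h_{bx}=\langle bx|h_b\rangle .$$

*For every purely nonlinear $f$ and every $\eta>0$, there are $u_b'\in\mathcal T_b$ with a common limiting norm $\lambda'\le(\mathbb E|f|^2)^{1/2}$ such that*

$$\limsup\Big\|\sum_xf(g_{bx},h_{bx})|bx\rangle-u_b'\Big\|_*\le\eta .$$

*If $f$ depends only on $z$, no $u_b$ are needed.*

*Proof.* If $T$ has root $b$, then $T(bx)$ is a product tensor. By Lemma 5, its overlap with any permutation of $T'(bx)$ is at most $\mu$ when $T'$ has another root. The $u_b$ are thus asymptotically orthogonal, and (8) gives $\mathbb E|h_{bx}|^2\to1$. The covariances between $g_{bx}$ and $h_{bx}$ vanish because their degrees differ. Also $\mathbb Eh_{bx}^2=0$, by phase invariance.

Expand a fixed monomial in $g_{bx},h_{bx}$ and their conjugates by Wick's theorem. Suppose that, in some term, two tensors are joined along a nonempty proper subset of the leaves of one of them. Contract these two first. The result has norm at most $\mu$ by Lemma 5. Absorbing the other unit tensors one at a time cannot increase the norm, by Cauchy–Schwarz. Such terms are therefore $O(\mu)$ in $L^2$.

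In every remaining term, each tensor is either uncontracted or fully contracted with one partner. The full contractions sum to the covariances just computed. Up to $o(1)$, this is the triangular relation between monomials and Hermite polynomials of $(z,h)$. Inverting it shows that each Hermite polynomial of $(g_{bx},h_{bx})$ equals the Wick polynomial of the corresponding tensor product, up to $o(1)$ in $L^2$, uniformly in $x$. In particular, the moments of $(g_{bx},h_{bx})$ converge to those of $(z,h)$.

Choose a finite truncation $q$ of the Hermite expansion of $f$ with $\mathbb E|f-q|^2\le\eta^2$. Each of its terms has degree at least three and has one more unconjugated than conjugated variable. By (7), $\sum_xq(g_{bx},h_{bx})|bx\rangle$ is within $o(1)$ of some $u_b'\in\mathcal T_b$. Convergence of moments gives convergence in distribution and uniform integrability. The expectations of $|q|^2$ and $|f-q|^2$ therefore converge to their Gaussian values, which proves both claims. ∎

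### B. Correcting the scores

**Theorem 7.** *Fix $0<\epsilon<1$. For a fraction of targets tending to one, the 27 settings of period three admit a certificate with $|s_{bx}|\le145$ such that every state $\rho$ satisfies*

$$1-F(\rho)\le1-F_c(\rho)\le145\,\big(1-F(\rho)\big)+\epsilon .$$

*Proof.* Clip $w_{1/8}$ to $[1/2,2]$ and multiply by $1.0002$ to obtain $w$. The upper clip acts on $t<t_0=(\Gamma(9/8)/2)^8<0.0025$. It raises each integral in (3) by at most $t_0/18<0.0002$, and the lower clip decreases both. So $w$ is admissible.

Put $\sigma^2=\int_0^\infty t(w-\bar w)^2e^{-t}dt$. Clipping does not increase a variance, and here it changes the mean by less than $10^{-6}$. From $\Gamma(9/8)\approx0.941743$, $\Gamma(15/8)\approx0.953446$ and $\Gamma(7/4)\approx0.919063$ we get

$$0.898<\bar w<0.8981,\qquad\sigma\le1.0002\,\Gamma(9/8)\sqrt{\Gamma(7/4)-\Gamma(15/8)^2}<0.0943 .$$

The function $(w(|z|^2)-\bar w)z$ is purely nonlinear with norm $\sigma$. By Lemma 6, the residual $\sum_b(\hat W_b-\bar w)g$ equals $\sum_bu_b$ up to an arbitrarily small error, where the $u_b\in\mathcal T_b$ have limiting norm $\lambda\le\sigma$.

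Given such a residual with $\lambda>0$, add to $\hat W_b$ the diagonal correction

$$-\frac{2\lambda}{\sqrt{26}}\sum_x\operatorname{sgn}\operatorname{Re}(\bar g_{bx}h_{bx})\,|bx\rangle\langle bx|.$$

Since $\mathbb E|\operatorname{Re}(\bar zh)|=\frac{\sqrt\pi}2\cdot\frac1{\sqrt\pi}=\frac12$, we can write

$$z\operatorname{sgn}\operatorname{Re}(\bar zh)=\tfrac12h+f(z,h),$$

with $f$ purely nonlinear and $\mathbb E|f|^2=3/4$. The linear terms add

$$-\frac{\lambda}{\sqrt{26}}\sum_bh_b=-\sum_bu_b$$

to the residual, which cancels it. By Lemma 6, the terms in $f$ give a new residual of the same form with $\lambda'\le\lambda\sqrt{3/26}$, again up to an arbitrarily small error.

Repeat this a fixed number of times, stopping if $\lambda=0$. The total corrections $\Delta_b$ satisfy

$$\|\Delta_b\|\le\frac{2\sigma}{\sqrt{26}-\sqrt3}<0.0561 .$$

Put $A=\frac1{27}\sum_b(\hat W_b+\Delta_b)-\bar w$. Choosing first the number of rounds and then the approximation errors makes $\limsup\|Ag\|_*$ as small as desired. By Markov's inequality, $\big|A|\psi\rangle\big|\le\epsilon/500$ with limiting probability as close to one as desired.

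By (5), with probability tending to one, the compression of $A$ to the complement of $|\psi\rangle$ is at least

$$\tfrac{26}{27}-0.0561-0.8981-o(1)>0.008 .$$

The diagonal entries of $\hat W_b+\Delta_b-\bar w$ lie in $[-0.46,1.16]$. Moreover, $A$ differs from its compression by at most $\epsilon/250$ in norm. Hence

$$0.008\,(1-\psi)-\epsilon/250\le A\le1.16\,(1-\psi)+\epsilon/250 .$$

The operator $S=1-125A-\epsilon/2$ has all the required properties. ∎

In the language of Refs. [1,2], $A$ is a parent Hamiltonian for a state close to the target. Its norm and gap are both of order one.

## IV. FOUR SETTINGS DO NOT SUFFICE

### A. Alternating products

A *letter* with label $b$ is a matrix $\sum_xf(g_{bx})|bx\rangle\langle bx|$, where $f$ is real, bounded, Lipschitz, radial and of Gaussian mean zero. A *word* is a fixed product of letters in which consecutive labels differ. Let $\mathcal D_b$ take the diagonal part of a matrix in basis $b$. The next lemma is a form of asymptotic freeness [19].

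**Lemma 8.** *If a nonempty word $A$ begins or ends with a label other than $b$, then $\|\mathcal D_bA\|_*\to0$.*

*Proof.* Treat the columns of a word as fields. The product rule and (2) give $\|\mathcal N^{1/2}A\|_*\le C$.

We claim that a word beginning with $b'$ satisfies $\|A-\Pi_{b',2}A\|_*\to0$. If this holds for $A$, then Lemma 2(b) and $\min(1,m\mu)^2\le m\mu$ give $\|A-\Pi_{b,0}A\|_*\to0$ for every $b\ne b'$. The latter statement also holds for the empty word. A letter with label $b$ is bounded and maps the range of $\Pi_{b,0}$ into that of $\Pi_{b,2}$. The claim follows by induction on the length.

The proof of Lemma 2(a), with the column index in place of one copy of $\mathcal K$, gives $\|\mathcal D_bE_{b',i}\|\le\mu$. Thus $\|\mathcal D_b\Pi_{b',2}\|^2\le m\mu^2$ on degree $m$. This proves the lemma for words beginning with $b'\ne b$. Taking adjoints covers words ending with $b'$. ∎

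### B. The impostor

**Theorem 9.** *Let $K\le4$ and $\epsilon>0$. For a fraction of targets tending to one, there is a state $\rho$ with $F(\rho)\le\epsilon$ whose outcome distribution is within $\epsilon$ of the target's, in total variation, in every setting.*

*Proof.* Put

$$\tau(z)=\frac{\min(|z|,L)}{\mathbb E\min(|z|,L)}-1,\qquad\nu=\mathbb E\tau^2 .$$

As $L\to\infty$, we have $\nu\to4/\pi-1<1/3$. So $\theta=(K-1)\nu<1$ for large $L$. Let $D_b$ be the letter with function $\tau$ and label $b$.

Take two words $A,B$ in these letters, possibly empty, neither beginning with $b$. If the two middle letters of $AB^\dagger$ have the same label $b'$, replace $D_{b'}^2$ by $(D_{b'}^2-\nu)+\nu$ and repeat on the second term. The result is $\nu^{\,\mathrm{length}(A)}\delta_{AB}$ plus a combination of nonempty words to which Lemma 8 applies. Hence

$$\big\|\mathcal D_b(AB^\dagger)-\nu^{\,\mathrm{length}(A)}\delta_{AB}\big\|_*\to0.\tag{9}$$

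Let $M$ be the sum of all words in the letters $D_b$ of length at most $r$, including the empty word. For each $b$,

$$M=(1+D_b)M_b+M_b',$$

where $M_b$ and $M_b'$ sum the words not beginning with $b$ of length less than $r$ and equal to $r$, respectively. There are $(K-1)^j$ such words of length $j$. By (9), $\mathcal D_b(M_bM_b^\dagger)$ converges to the constant $c_r=\sum_{j<r}\theta^j\ge1$, and $\|M_b'\|_*^2\to\theta^r$.

Applying the triangle inequality to each row of $M$ gives

$$\limsup\frac1d\,\mathbb E\sum_x\Big(\sqrt{\langle bx|MM^\dagger|bx\rangle/c_r}-1-\tau(g_{bx})\Big)^2\le\theta^r .$$

As $L\to\infty$, the function $1+\tau$ tends to $2|z|/\sqrt\pi$ in $L^2$. Choose $L$ and then $r$ large, and set $\rho=MM^\dagger/\operatorname{tr}(MM^\dagger)$. With limiting probability as close to one as desired, the unit vectors $(\langle bx|\rho|bx\rangle^{1/2})_x$ and $(|\langle bx|\psi\rangle|)_x$ are within $\epsilon$ for every $b$, and $\operatorname{tr}(MM^\dagger)\ge d/2$.

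The distance between these vectors bounds the total variation distance. Finally, $\|M\|\le C$, so $F(\rho)\le C/d$. ∎

Thus any certificate from four settings with bounded scores has $F_c(\psi)\le o(1)$. No test with a bounded number of shots in these settings can separate the target from all nearly orthogonal states. The proof uses only (1), so it applies to any four bases whose mutual overlaps tend to zero. It makes no claim about exact outcome probabilities.

## V. STATES PRODUCED BY RANDOM CIRCUITS

Circuits of Haar-random nearest-neighbour gates on a chain form $\delta$-approximate unitary $m$-designs after $\mathrm{poly}(N,m,\log(1/\delta))$ gates [20]. At a suitable polynomial depth, their outputs therefore meet the following hypothesis.

**Corollary 10.** *Suppose the target is drawn from an ensemble for which $\mathbb E\,\psi^{\otimes N^4}$ is within $2^{-N^5}$ of its Haar value in trace norm. Then the conclusions of Theorems 4 and 7 hold with probability tending to one.*

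*Proof.* Write $t_{bx}=d|\langle bx|\psi\rangle|^2$ and $t_*=\max_{b,x}t_{bx}$. Apply Jackson's theorem to the even Lipschitz function $y\mapsto w(y^2)$ on $[-N^2,N^2]$. This gives a polynomial $\tilde w$ of degree $D=O(N^2)$ that is within $\epsilon/K$ of $w$ on $[0,N^4]$. Chebyshev's growth bound gives $|\tilde w(t)|\le C(4t/N^4)^D$ for $t\ge N^4$.

Let $\tilde H$ be the left side of (5) with $w$ replaced by $\tilde w$. Fix a constant $B>K$ such that $\tilde H\le B$ whenever $t_*\le N^4$. With $p=2\lceil N^{3/2}\rceil$, define

$$\Phi=\operatorname{tr}\Big(\frac{B-\tilde H}{B-K+1+3\epsilon}\Big)^p+\sum_{b,x}\Big(\frac{t_{bx}}{N^4}\Big)^N\ge0 .$$

The Haar mean of the second term is at most $Kd\,N!/N^{4N}\to0$. For the first term there are three cases.

- If $t_*\le N^4$ and (5) holds, it is at most $de^{-cp}$.
- If $t_*\le N^4$ and (5) fails, it is at most $dC^p$. This event has probability at most $\exp(-2^{cN})$.
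- If $t_*>N^4$, it is at most $e^{o(1)t_*}$, because $pD=O(N^{7/2})$. Moreover, $\Pr[t_*>t]\le Kde^{-t/2}$.

The Haar mean of $\Phi$ therefore tends to zero. As a polynomial in the entries of $\psi$, it has degree $O(N^{7/2})$, and its coefficients have absolute sum $2^{O(N^{9/2})}$. So its mean in the given ensemble also tends to zero. When $\Phi<1$, we have $t_*<N^4$ and $\tilde H\ge K-1-3\epsilon$. This gives (5) with $4\epsilon$ in place of $\epsilon$.

For the remaining statements, define $g$ by multiplying $|\psi\rangle$ by an independent uniform phase and by the length of an independent standard Gaussian vector. Polynomials in $g,\bar g$ of fixed degree and coefficient sum $d^{O(1)}$ then have their Gaussian expectations up to $o(1)$. Lemma 6 uses the distribution of $g$ only through such expectations, so the proof of Theorem 7 applies. Likewise, the pairs $(g_{bx},g_{by})$ with $x\ne y$ converge in moments to independent Gaussians. Chebyshev's inequality then gives $\langle\psi|W_b|\psi\rangle\to\bar w$ in probability. ∎
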